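# The Price of Re-Teaching in Federated Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reward teaching, a server adjusts the rewards of autonomous bandit clients so that they play the globally optimal arm. That arm is defined by an average over clients, so it can move when the federation changes, even if every local model is stationary. This work determines the price of teaching an arm that moves $S$ times. For UCB1 and $\varepsilon$-greedy clients, one change already raises regret plus cost from logarithmic to linear. For clients known only to have adversarial regret at most $T^\alpha$, with $1/2<\alpha<1$, the optimal rate is $\Theta(T^{1-(1-\alpha)/(S+1)})$. Sublinear teaching therefore survives exactly $o(\log T)$ changes. In that range, for equally spaced changes, we also find the exact leading constant for the number of off-target pulls. The upper bound comes from *Teaching with Escalating Margins (TEM)*, which gives early targets only a tiny advantage. The lower bound comes from a client that reinvests its negative regret in exploration. This client bounds the product of the per-period mistake rates from below, which also determines the exponents achievable when $S$ is unknown.

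## I. Introduction

In federated multi-armed bandits (FMAB) [2], a server wants $M$ heterogeneous clients to play the arm that is best on average. Shi, Xiong, Shen and Yang [1] showed that adjusting the clients' rewards suffices. Their Teaching-After-Learning (TAL) algorithm has $O(M\log T)$ global regret and adjustment cost with UCB1 or $\varepsilon$-greedy clients. They identify the *warm start*, the history a client carries into the teaching phase, as the main difficulty. They also ask whether teaching extends to all no-regret strategies.

The warm start in [1] is short, because the target is chosen once, after $O(\log T)$ rounds. However, federations seldom stay fixed. When a device leaves a cell, the best broadcast channel may change although no other device sees a change in its own channels. Everything the server has taught so far then becomes the warm start for the next target.

This work determines how far reward teaching extends in that direction. The contributions are as follows.

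- **The logarithmic guarantees do not survive one change.** With UCB1 or $\varepsilon$-greedy clients, every server has regret plus cost $\Omega(MT)$ (Theorem 2).

- **All no-regret clients can be re-taught.** Suppose each client has adversarial regret at most $B$ and each target has local mean at least $\mu$. Define
$$n:=\frac{T}{S+1},\qquad q:=\Big(\frac{\mu n}{B}\Big)^{1/(S+1)}.\tag{1}$$
TEM has regret and cost $O(T/q)$ per client (Theorem 5). For $B\approx\sqrt T$, this is about $T^{3/4}$ with one change and $T^{5/6}$ with two.

- **A matching lower bound.** Even a fully informed server with an unlimited budget suffers $\Omega(T/q)$ off-target pulls. For $S\ge1$, equal periods and $q\to\infty$, the optimum at sublinear cost is $(1+o(1))T/q$ (Theorem 9 and Corollary 10).

- **A conservation law.** One symmetric client, which knows nothing about the changes, constrains the product of the per-period mistake rates (Theorem 8). Consequently, for $B=T^\alpha$, the rates $T^{1-e_S}$ are achievable without knowing $S$ if and only if $\sum_S e_S\le1-\alpha$ (Corollary 11).

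## II. Related Works

**Teaching a fixed target.** Reward poisoning forces a given arm on standard stochastic bandit algorithms at logarithmic cost [3]–[5], and [1] handles a target that must first be learned. For adversarial learners with regret $O(T^\alpha)$, Ma and Zhou [6] obtain the optimal cost $\Theta(T^\alpha)$ when the target's rewards are bounded away from zero. This is the rate above at $S=0$. Zhang et al. [7] steer no-regret players to a fixed equilibrium. TEM takes its two-phase structure from [1], its use of a margin below a confidence bound from [3], [4], and its view of the server as a bandit adversary from [6].

**Moving targets.** The closest works identify history dependence as an obstacle and then avoid it. Widmer, Huang and He [8, App. D.3] observe that Hedge can need $\Omega(T)$ rounds to follow one reversal of rewards, and so they assume small regret on every interval. Zhang, Lin, Chen and Sandholm [9] point out that negative regret lets an agent ignore later payments. Their multi-agent scheme uses signals, with a separate regret guarantee for each signal. The inertia of UCB indices, which underlies Theorem 2, is studied as a lock-in effect in [10]. To our knowledge, the optimal rate under an ordinary regret guarantee was not known even for one change.

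**Exploration financed by regret.** The client in our lower bound extends EXP3.P [11]. Its analysis uses the standard concentration argument for that algorithm [12] and the projection technique of [13]. Paying for exploration from an accumulated surplus is the idea behind conservative bandits [14], and negative regret also plays a role in switching bandits [15]. The new ingredient is a system of per-arm accounts whose balances compound across targets.

## III. Problem Formulation

### A. FMAB with a Changing Federation

**Local and global models.** There are $M$ clients, $K\ge2$ arms and $T\ge3$ rounds. The local rewards $X_{k,m}(t)\in[0,1]$ are independent, and identically distributed over $t$ with unknown means $\mu_{k,m}$.

The horizon is split into consecutive *periods* $I_0,\dots,I_S$ of lengths $n_0,\dots,n_S$. When period $j$ begins, the server receives a probability vector $\omega^{(j)}$ over the clients. The global means become
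$$\nu^{(j)}_k=\sum\nolimits_m\omega^{(j)}_m\mu_{k,m}.$$
The model of [1] has $S=0$ and uniform weights. A departure corresponds to a weight dropping to zero.

The *target* $a_j$ maximizes $\nu_k^{(j)}$. We assume that it leads every other arm by at least $\Delta>0$ and that $a_{j+1}\ne a_j$. As in [1], targets have positive local means: $\mu_{a_j,m}\ge\mu>0$ for all $j$ and $m$.

### B. Reward Teaching

In round $t$, client $m$ pulls $\pi_m(t)$. The server sees all actions and their raw rewards. It then shows client $m$ the adjusted reward
$$X'_m(t)=X_{\pi_m(t),m}(t)+\sigma_m(t)\in[0,1].$$
A client observes only its own adjusted rewards. We write $N_{k,m}(t)$ for its number of pulls of arm $k$ up to round $t$.

### C. Learning Objectives

The global regret and the cost attributed to client $m$ are
$$R_m=\mathbb E\sum_{j=0}^S\sum_{t\in I_j}\big(\nu^{(j)}_{a_j}-\nu^{(j)}_{\pi_m(t)}\big),\qquad C_m=\mathbb E\sum_{t=1}^T|\sigma_m(t)|.$$
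Their sums over clients are $R_F$ and $C_F$.

A *mistake* is a pull of an arm other than the current target. Let $Z_{m,j}$ count the mistakes of client $m$ in period $j$, and let $Z_m=\sum_jZ_{m,j}$. Then
$$\Delta\,\mathbb EZ_m\le R_m\le\mathbb EZ_m.\tag{2}$$
All bounds are proved client by client. In asymptotic statements, $K,M,\Delta,\mu$ are fixed, while $S$ and $B$ may depend on $T$.

### D. Client Strategies

An *adversary* chooses each reward vector $x(t)\in[0,1]^K$ from the client's earlier actions and its own randomness. The client sees only $x_{\pi(t)}(t)$.

**Definition 1.** A strategy is *$B$-no-regret* if, for every adversary, arm $k$ and $t\le T$,
$$\mathbb E\sum\nolimits_{\tau\le t}\big(x_k(\tau)-x_{\pi(\tau)}(\tau)\big)\le B.$$

For example, EXP3 has $B=O(\sqrt{KT\log K})$ [11].

Every server acts as an adversary for client $m$: let $x_k(t)$ be the reward the client would be shown if it pulled $k$ in round $t$. The raw rewards and the other clients are part of this adversary's randomness.

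## IV. Two Obstacles and the Design Objective

**Inertia of sample means.** UCB1 maximizes the perceived sample mean plus $\sqrt{2\log t/N_{k,m}(t-1)}$. The $\varepsilon$-greedy strategy maximizes the perceived sample mean, except that it explores with probability $O(K/t)$. Once an arm has been taught for a long time, its sample mean is expensive to move.

**Theorem 2 (UCB1 and $\varepsilon$-greedy clients).** *Let $S=1$ and $n_0=n_1=T/2$. If client $m$ runs either strategy and $\mu_{a_0,m}-\mu_{a_1,m}\ge\Delta/2$, then every server has*
$$R_m+C_m\ge(\Delta/8-o(1))T.$$
*If all clients run these strategies and $\omega^{(0)}$ is uniform, then $R_F+C_F\ge(\Delta^2/16-o(1))MT$.*

The proof is in Appendix A. The rest of the paper concerns the clients of Definition 1.

**Negative regret.** TAL teaches by showing reward zero on every non-target arm. If this lasts $\Theta(T)$ rounds, the client builds up regret $-\Theta(T)$ against the next target. It can then ignore that target for $\Theta(T)$ rounds without violating Definition 1. Teaching firmly now thus weakens the server later.

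> **Goal:** Find the smallest regret and cost that a server can guarantee against all $B$-no-regret clients when the target changes $S$ times.

## V. TEM: Algorithm Design

TEM limits the negative regret that a client can collect. In its learning phase, each arm pays only for its first $L$ pulls. In its teaching phase, the target is made to look better than the other arms by a margin $d_j$. The margin grows at every change, so that it quickly outweighs the earlier periods.

Let $L=\lceil\sqrt T\rceil$ and $\ell=\log(2KMT^2)$. Let $\hat\mu_{k,m}[N]$ be the mean of the first $N$ *raw* rewards of arm $k$ at client $m$.

**Algorithm 1: TEM.** The input is a sequence of margins $0<d_0\le d_1\le\dots\le\mu$.

1. *Learning phase.* While some $N_{k,m}(t-1)$ is below $L$, show each client $m$ the reward $\mathbf 1\{N_{\pi_m(t),m}(t-1)<L\}$.
2. *Teaching phase.* In every later round $t\in I_j$, let $\hat a_j=\arg\max_k\sum_m\omega_m^{(j)}\hat\mu_{k,m}[L]$.
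   - If $\pi_m(t)=\hat a_j$, leave the reward unchanged.
   - Otherwise, with $N=N_{\hat a_j,m}(t-1)$, show
$$c_m(t)=\max\Big\{0,\ \hat\mu_{\hat a_j,m}[N]-\sqrt{\ell/(2N)}-d_j\Big\}.$$

TEM needs no advance knowledge of the change times or of future weights.

## VI. TEM: Theoretical Analysis

In this section all clients are $B$-no-regret, and $T$ is large enough that $L>2\ell/\Delta^2$. Proofs are in Appendix B. Define
$$B_+=B+KL+\sqrt{8KT\ell}+2,\qquad T_1=MK(B+KL)+1.$$
Let $\mathcal E$ be the event that $|\hat\mu_{k,m}[N]-\mu_{k,m}|\le\sqrt{\ell/(2N)}$ for all $k$, $m$ and $N\le T$.

**Lemma 3 (Learning phase).** *The expected length of the learning phase is at most $T_1-1$. Moreover, $\mathbb P(\mathcal E)\ge1-1/T$, and on $\mathcal E$ every estimated target $\hat a_j$ equals $a_j$.*

**Lemma 4 (Teaching phase).** *Let $Z'_{m,j}$ count the mistakes of client $m$ in the teaching rounds of period $j$. For every $j\le S$,*
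$$\sum\nolimits_{i\le j}d_i\,\mathbb EZ'_{m,i}\le B_++\sum\nolimits_{i<j}d_in_i.$$

Combining these inequalities gives the overall guarantee.

**Theorem 5 (Performance of TEM).** *For every client $m$,*
$$\max\{\mathbb EZ_m,C_m\}\le T_1+\frac{B_+}{d_0}+\sum_{j<S}n_j\frac{d_j}{d_{j+1}}.\tag{3}$$
*Suppose $B\le\mu n$ and choose $d_j=\mu q^{j-S}$. With equal periods, the right side is at most $T_1+(B_+/B)T/q$. With arbitrary periods, it is at most $T_1+2(B_+/B)T/q$.*

The term $B_+/d_0$ pays for the client's initial regret allowance. Each term of the sum pays for the negative regret collected in one period.

## VII. Lower Bounds: A Client That Reinvests

### A. Algorithm Design

Set
$$\eta=\sqrt{\frac{\log T}{K^3T}},\qquad\gamma=(K+1)\eta,\qquad\rho=13\sqrt{K^3T\log T},\qquad B_-=B-\rho-1.$$
Throughout this section $2\rho+2\le B\le T$, so that $B_-\ge B/2$.

The client keeps an account $A_k$ of the regret it can still afford against arm $k$. Spending from that account buys exploration of all the other arms.

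**Algorithm 2: Reinvesting client.** Start with $p(1)$ uniform and $A_k(0)=B_-$ for all $k$. In round $t$:

1. Choose amounts $\beta_k(t)\in[0,\min\{1,A_k(t-1)\}]$ based on the past.
2. Draw $\pi(t)\sim p(t)$, and set
$$b_k(t)=\sum_{a\ne k}\frac{\beta_a(t)}{1-p_a(t)},\qquad g_k(t)=\frac{x_k(t)\mathbf 1\{\pi(t)=k\}+\eta}{p_k(t)}+b_k(t).$$
3. Let $\tilde p_k\propto p_k(t)e^{\eta g_k(t)}$. Let $p(t+1)$ minimize $\mathrm{KL}(\cdot\|\tilde p)$ over the distributions whose entries are all at least $\gamma$.
4. Update the accounts:
$$A_k(t)=A_k(t-1)-\beta_k(t)+\sum_{a\ne k}\beta_a(t)\frac{p_a(t)}{1-p_a(t)}.\tag{4}$$

The accounts never become negative. We use two spending rules in Step 1.

- **Steady rule.** Set $\beta_k(t)=\min\{1,A_k(t-1)/(T-t+1)\}$. This rule is symmetric in the arms and does not depend on the periods or targets.
- **Scheduled rule with reserve $\delta\in(0,1/4]$.** This rule is for equal periods. Let $A$ be the balance of account $a_j$ when period $j$ begins. In each round of that period, spend $\min\{1,(1-\delta)A/n\}$ from account $a_j$ and nothing from the others.

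### B. Theoretical Analysis

Proofs are in Appendix C. The first lemma shows that the accounts track regret correctly.

**Lemma 6 (Accounting).** *For every spending rule and adversary, with probability at least $1-1/T$,*
$$\sum_{\tau=s+1}^t\big(x_k(\tau)-x_{\pi(\tau)}(\tau)\big)\le\rho+A_k(s)-A_k(t)\quad\text{for all }k\text{ and }0\le s<t\le T.\tag{5}$$
*On this event the regret never exceeds $B-1$. In particular, Algorithm 2 is $B$-no-regret.*

Now let client $m$ run Algorithm 2, and define
$$\hat\lambda_j=\frac1{n_j}\sum_{t\in I_j}\big(1-p_{a_j}(t)\big),\qquad G_j=\sum_{t\in I_j}\beta_{a_j}(t)\frac{p_{a_j}(t)}{1-p_{a_j}(t)}.$$
Then $\lambda_j:=\mathbb E\hat\lambda_j=\mathbb EZ_{m,j}/n_j$ is the mistake rate in period $j$. By (4), spending from the target's account credits $G_j$ to every other account.

**Lemma 7 (Compounding).** *If $\beta_{a_j}(t)\ge\beta$ throughout $I_j$, then $G_j\ge\beta n_j(1-\hat\lambda_j)/\hat\lambda_j$.*

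The amount spent therefore reappears in the next target's account, multiplied by about $1/\hat\lambda_j$. By (5), the accounts cannot grow beyond order $T$. This limits the product of the multipliers.

**Theorem 8 (Conservation law).** *Let client $m$ use the steady rule. For every instance and server, either some $\lambda_j$ exceeds $1/(4(S+1))$, or*
$$\prod_{j=0}^S\lambda_j\ge\frac{B}{2T}\prod_{j=0}^S\frac{n_j}{12(S+1)T}.$$

For fixed $S$ and periods of length $\Theta(T)$, this one client already forces $\Omega(T(B/T)^{1/(S+1)})$ mistakes. With one change at $T/2$, a server that makes only $O(B)$ mistakes before the change must make $\Omega(T)$ after it.

The scheduled rule gives a bound that is uniform in $S$ and has the right constant.

**Theorem 9 (Sharp lower bound).** *Let the periods be equal and let $B\le\mu n$. In each case below there is a $B$-no-regret strategy for client $m$ for which the bound holds, even if the server knows the instance and the strategy.*

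1. *Every server, regardless of cost, has $\mathbb EZ_m\ge\mu T/(25q)$.*
2. *Suppose $\mu_{a_S,m}=\mu$, $\sqrt{T\log T}=o(B)$ and $q\to\infty$. Then every server with $C_m=o(T)$ has $\mathbb EZ_m\ge(1-o(1))T/q$.*

**Corollary 10 (Optimal rate).** *Let the periods be equal, with $2\rho+2\le B\le\mu n$. Against worst-case $B$-no-regret clients, the optimal value of $R_m+C_m$ is $\Theta(T/q)$, uniformly in $S$ and $B$. It is $o(T)$ if and only if $S+1=o(\log(T/B))$.*

*If also $S\ge1$ and the conditions of Theorem 9(2) hold, the optimal $\mathbb EZ_m$ at sublinear cost is*
$$(1+o(1))\,T\Big(\frac{(S+1)B}{\mu T}\Big)^{1/(S+1)},$$
*and TEM attains it.*

The optimal margins depend on $S$. The next result shows exactly what is lost when $S$ is unknown.

**Corollary 11 (Unknown number of changes).** *Fix the local models, weights $\omega^{(0)},\dots,\omega^{(J)}$ and exponents $e_0\ge\dots\ge e_J>0$. Let $B=T^\alpha$ with $1/2<\alpha<1$. Only the first $S\le J$ changes take place, and the server is told neither $S$ nor the change times in advance. Some server guarantees $R_m+C_m=O(T^{1-e_S})$ for all $S\le J$, all change times and all $B$-no-regret clients if and only if*
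$$e_0+e_1+\dots+e_J\le1-\alpha.$$

### C. Discussions: Stronger Client Guarantees

Small swap regret does not remove the lower bound. With two arms, swap regret is at most the sum of the positive parts of the two external regrets. For Algorithm 2, it is therefore at most $2B$ with probability at least $1-1/T$.

Small interval regret does remove it. If a client has regret at most $B$ on every interval, zeroing the non-target arms causes at most $B/\mu$ expected mistakes per period. The gap between $(S+1)B/\mu$ and $T/q$ measures the strength of assumptions such as the one in [8].

## VIII. Conclusions

The logarithmic guarantees of reward teaching depend on the target being chosen only once. After one change, UCB1 and $\varepsilon$-greedy clients force linear regret plus cost. General no-regret clients can be re-taught at the optimal price $\Theta(T/q)$, which is sublinear for $o(\log(T/B))$ changes and no more.

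Three questions remain open: the leading constant when $q$ stays bounded, whether a client unaware of the schedule can enforce the exact constant, and the rate when $B=o(\sqrt{T\log T})$.

## Appendix A. Sample-Mean Clients: Theorem 2

With probability $1-o(1)$, the following both hold.

- Every raw sample mean of client $m$ based on at least $T/4$ pulls is within $\xi=\sqrt{4\log T/T}$ of its expectation. This follows from Hoeffding's inequality and a union bound.
- The client has fewer than $T/16$ random exploration rounds. This follows from Markov's inequality.

Work on this event. If $Z_m\ge T/8$, the gaps of the pulled arms sum to at least $\Delta T/8$.

Otherwise, each target is pulled more than $3T/8$ times in its own period. For large $T$, there is then a non-exploration round in $I_1$ in which $a_1$ is chosen and both targets already have at least $T/4$ pulls. In that round, the perceived mean of $a_0$ exceeds that of $a_1$ by at most $\sqrt{8\log T/T}$. The raw mean of $a_0$ exceeds that of $a_1$ by at least $\Delta/2-2\xi$.

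The adjustments change the difference of these means by at most $(4/T)\sum_t|\sigma_m(t)|$. Hence $\sum_t|\sigma_m(t)|\ge(\Delta/8-o(1))T$. Taking expectations proves the first claim.

For the second claim, the numbers $\mu_{a_0,m}-\mu_{a_1,m}$ are at most $1$ and average at least $\Delta$. At least $\Delta M/2$ of them are therefore at least $\Delta/2$. ∎

## Appendix B. TEM: Performance Analysis

### A. Learning Phase: Lemma 3

Let $\tau_{k,m}$ count the rounds $t\le T$ with $N_{k,m}(t-1)<L$. Consider the adversary that applies the learning rule to client $m$ for all $T$ rounds. It agrees with TEM until this client has pulled every arm $L$ times, so it gives $\tau_{k,m}$ the same law.

Under this adversary, arm $k$ earns $\tau_{k,m}$ and the client earns at most $KL$. Definition 1 gives $\mathbb E\tau_{k,m}\le B+KL$. The learning phase lasts $\max_{k,m}\tau_{k,m}\le\sum_{k,m}\tau_{k,m}$ rounds, which proves the first claim.

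Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2KMTe^{-\ell}=1/T$. On $\mathcal E$, every estimated global mean has error at most $\sqrt{\ell/(2L)}<\Delta/2$, so the estimated targets are correct. ∎

### B. Teaching Phase: Lemma 4

Fix $m$ and $j$. Let $\bar x(t)$ be the reward vector that TEM induces for client $m$, with each unadjusted raw reward replaced by its mean. Define
$$U=\sum_{t\in I_0\cup\dots\cup I_j}\big(\bar x_{a_j}(t)-\bar x_{\pi_m(t)}(t)\big).$$
The raw rewards of round $t$ are independent of the past and of $\pi_m(t)$. Hence $\mathbb EU\le B$.

Work on $\mathcal E$. The learning rounds contribute at least $-KL$ to $U$. In a teaching round $t\in I_i$, let $D_t=\mu_{a_i,m}-c_m(t)$. Since $d_i\le\mu\le\mu_{a_i,m}$,
$$d_i\le D_t\le d_i+\sqrt{2\ell/N_{a_i,m}(t-1)}.$$
This round contributes $D_t\mathbf 1\{\pi_m(t)\ne a_i\}$ to $U$ if $a_i=a_j$. It contributes $-D_t\mathbf 1\{\pi_m(t)=a_i\}$ otherwise.

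Over all teaching rounds in which the current target is pulled, the square-root terms sum to at most
$$\sum\nolimits_k2\sqrt{2\ell N_{k,m}(T)}\le\sqrt{8KT\ell}.$$
Therefore, on $\mathcal E$,
$$U\ge d_jZ'_{m,j}-\sum_{i<j}d_i(n_i-Z'_{m,i})-KL-\sqrt{8KT\ell}.$$
Outside $\mathcal E$, we have $\sum_{i\le j}d_iZ'_{m,i}-U\le2T$, which adds at most $2$ in expectation. Rearranging and taking expectations proves the lemma. ∎

### C. Overall Performance: Theorem 5

Multiply the $j$-th inequality of Lemma 4 by $1/d_j-1/d_{j+1}\ge0$, with $1/d_{S+1}:=0$, and sum over $j$. The coefficients telescope, giving
$$\sum_{i\le S}\mathbb EZ'_{m,i}\le\frac{B_+}{d_0}+\sum_{i<S}n_i\frac{d_i}{d_{i+1}}.$$
All other mistakes occur in the learning phase. On $\mathcal E$, adjustments occur only in learning rounds or on mistakes, and each has size at most $1$. The event $\mathcal E^c$ adds at most $1$ to the expected cost. Lemma 3 now gives (3).

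For $d_j=\mu q^{j-S}$, equation (1) gives $B/d_0=n/q$. The right side of (3) becomes
$$T_1+\frac{B_+}{B}\cdot\frac nq+\frac{T-n_S}{q},$$
which implies both remaining claims. ∎

## Appendix C. Lower Bounds

### A. Accounting and Compounding: Lemmas 6 and 7

The assumption $\rho\le T$ implies $K\le T$, $K\gamma\le1/2$ and $\gamma\ge1/T$. We omit time indices. Sums over time run over $\{s+1,\dots,t\}$.

*The bonus.* By definition, $\langle p,b\rangle=\sum_a\beta_a$. Hence (4) says that the increment of $A_k$ is $b_k-\langle p,b\rangle$. Since $p_k\le1-p_a$ for $a\ne k$, we have $p_kb_k\le K-1$. It follows that
$$p_kg_k\le K+1,\qquad\eta g_k\le1,\qquad\langle p,g\rangle=x_\pi+K\eta+\langle p,b\rangle\le K+2.$$

*Concentration.* Let $z_k=x_k\mathbf 1\{\pi=k\}/p_k$. Given the past and the current vector $x$, it has mean $x_k$ and second moment at most $1/p_k$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ shows that $\exp(\eta(x_k-z_k-\eta/p_k))$ has conditional mean at most $1$.

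Apply Markov's inequality to the product of these variables, and take a union bound over arms and intervals. With probability at least $1-1/T$, for all $k,s,t$,
$$\sum(x_k+b_k)\le\sum g_k+\log(KT^3)/\eta.\tag{6}$$

*The update.* Let $u=(1-K\gamma)e_k+\gamma\mathbf 1$, which lies in the convex set of Step 3. The Pythagorean inequality for KL projections gives $\mathrm{KL}(u\|p^{\rm next})\le\mathrm{KL}(u\|\tilde p)$. Using $e^y\le1+y+y^2$ on $[0,1]$,
$$\begin{aligned}\mathrm{KL}(u\|p)-\mathrm{KL}(u\|p^{\rm next})&\ge\eta\langle u-p,g\rangle-\eta^2\sum\nolimits_ip_ig_i^2\\&\ge\eta\langle u-p,g\rangle-\eta\gamma\sum\nolimits_ig_i\\&=\eta\big((1-K\gamma)g_k-\langle p,g\rangle\big).\end{aligned}$$
Sum over time, using $\mathrm{KL}(u\|p)\le\log(1/\gamma)$ and $(1-K\gamma)^{-1}\le1+2K\gamma\le2$. This gives
$$\sum g_k\le\sum\langle p,g\rangle+2K\gamma(K+2)T+2\log(1/\gamma)/\eta.\tag{7}$$

*Combination.* By (6) and (7),
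$$\sum(x_k-x_\pi)+A_k(t)-A_k(s)\le\big(K+2K(K+1)(K+2)\big)\eta T+\frac{6\log T}{\eta}.$$
The right side is at most $7K^3\eta T+6\log T/\eta=\rho$, which proves (5).

Taking $s=0$ bounds the regret by $\rho+B_-=B-1$. The failure event adds at most $1$ in expectation. This proves Lemma 6.

Lemma 7 is Jensen's inequality for the convex function $y\mapsto1/y-1$, applied to the numbers $1-p_{a_j}(t)$. ∎

### B. Conservation Law: Theorem 8

Let $r_k(t)=A_k(t-1)/(T-t+1)$, and let $\kappa_k(t)\ge0$ denote the sum in (4). Since $\beta_k(t)\le r_k(t)$, we have $A_k(t)\ge(T-t)r_k(t)+\kappa_k(t)$. Hence, for $t<T$,
$$r_k(t+1)\ge r_k(t)+\kappa_k(t)/T.\tag{8}$$

Work on the event (5). During period $j$, any account $k\ne a_j$ grows by at least $G_j-n_j$. By (5), it grows by at most $\rho+n_j$. Thus $u_j:=G_j/(3T)\le1$. Also set $u_{-1}=B_-/T\le1$.

We claim that $\beta_{a_j}(t)\ge u_{j-1}$ throughout $I_j$. For $j=0$, this holds because $r_{a_0}$ starts at $u_{-1}$ and never decreases. For $j\ge1$, account $a_j\ne a_{j-1}$ was credited at least $G_{j-1}$ in the previous period, so the claim follows from (8).

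Lemma 7 now gives
$$u_j\ge u_{j-1}\cdot\frac{n_j}{3T}\cdot\frac{1-\hat\lambda_j}{\hat\lambda_j}.$$
Since $u_S\le1$ and $B_-\ge B/2$,
$$\prod_j\frac{\hat\lambda_j}{1-\hat\lambda_j}\ge\frac B{2T}\prod_j\frac{n_j}{3T}.\tag{9}$$

By Markov's inequality, with probability at least $1/2$ we have $\hat\lambda_j\le2(S+1)\lambda_j$ for all $j$. This event intersects the event (5). If all $\lambda_j\le1/(4(S+1))$, then $\hat\lambda_j/(1-\hat\lambda_j)\le4(S+1)\lambda_j$ on the intersection. Substituting into (9) proves the theorem. ∎

### C. Sharp Lower Bound: Theorem 9

When $S$ is large, a server might sacrifice a few periods in order to empty the accounts. The next lemma shows that the reserve makes this unprofitable.

**Lemma 12.** *In the setting of Theorem 9, let client $m$ use the scheduled rule with reserve $\delta$. Let $v\in[\mu,1]$ and $w\ge1$ satisfy*
$$w\delta\ge2\log w+2+\log\frac2{v\delta}.\tag{10}$$
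*Put $h=1+\log w+2\log(1-\delta)>0$ and $y=\big(\rho+\sum_{t\in I_S}X'_m(t)\big)/n$. Then every server has*
$$\frac{w\,\mathbb EZ_m}{T}\ge\Big(1-\frac1T\Big)h-\frac1{S+1}\log\frac{n\,\mathbb E\max\{y,v\}}{B_-}.\tag{11}$$

*Proof.* Work on the event (5). In period $j$, each non-target account grows by exactly $G_j$. Therefore $G_j\le\rho+n\le2n$ for all $j$, and $G_S\le ny$.

Call period $j$ *bad* if $\hat\lambda_j>\delta$, and *good* otherwise. Write $A^{(j)}$ for the target's balance at the start of the period. In a good period, Lemma 7 gives $2n\ge G_j\ge3n\beta_{a_j}$, so the spending cap of $1$ is inactive. Lemma 7 then gives
$$G_j\ge(1-\delta)^2A^{(j)}/\hat\lambda_j\ge A^{(j)}.\tag{12}$$

Call a good period *recovering* if it directly follows a bad one, and *regular* otherwise. Define $\Phi_0=B_-$ and
$$\Phi_{j+1}=\begin{cases}\delta\Phi_j&\text{if }j\text{ is bad},\\ \Phi_j&\text{if }j\text{ is recovering},\\ (1-\delta)^2\Phi_j/\hat\lambda_j&\text{if }j\text{ is regular}.\end{cases}$$
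We prove two statements by induction.

(a) At the start of period $j$, at most one account is below $\Phi_j$.

(b) At the end of a good period $j$, all accounts other than $a_j$ are at least $\Phi_{j+1}$.

Statement (a) holds for $j=0$, and (b) for period $j$ implies (a) for period $j+1$. There are three cases.

- In a bad period, each account keeps at least a fraction $\delta$ of its balance. So (a) persists.
- In a regular period, $A^{(j)}\ge\Phi_j$. This holds either because $j=0$, or by (b) for period $j-1$ and $a_j\ne a_{j-1}$. Then (12) gives $G_j\ge\Phi_{j+1}$, which proves (b).
- In a recovering period with $A^{(j)}\ge\Phi_j$, (12) again gives $G_j\ge\Phi_{j+1}$. If instead $A^{(j)}<\Phi_j$, then by (a) all other accounts start at or above $\Phi_j$, and they do not decrease.

Let $b$ be the number of bad periods. The sequence $\Phi$ starts below $2n$ and increases only in regular periods, where $\Phi_{j+1}\le G_j\le2n$. So $\Phi_{S+1}\le2n$ always. If $b=0$, then also $\Phi_{S+1}\le G_S\le ny$. In both cases,
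$$\Phi_{S+1}\le n\max\{y,v\}\,(2/v)^b.\tag{13}$$

Now consider the quantity $\log(\Phi_{j+1}/\Phi_j)+w\hat\lambda_j$.

- In a regular period it is at least $h$, because $\log(w\hat\lambda_j)\le w\hat\lambda_j-1$.
- In a recovering period it is nonnegative.
- In a bad period it is at least $\log\delta+w\delta$, which is at least $2h+\log(2/v)$ by (10).

There are at most $b$ recovering periods. Summing over $j$ and using (13),
$$\log\frac{n\max\{y,v\}}{B_-}+w\sum_j\hat\lambda_j\ge(S+1)h.$$
Outside the event (5), the left side is still nonnegative, since $nv\ge B_-$. Take expectations, apply Jensen's inequality to the logarithm, and divide by $S+1$. ∎

*Proof of Theorem 9(1).* Let $q_1=(n/B)^{1/(S+1)}$, so that $1\le q_1\le q/\mu$. Choose $v=1$, $\delta=1/4$ and $w=50q_1$. With these values, (10) holds for every $w\ge50$.

Since $y\le2$ and $B_-\ge B/2$, the subtracted term in (11) is at most $\log q_1+\log4$. Also $h\ge\log q_1+4.3$, and $\rho\le T$ implies $h/T\le1/2$. Thus $w\,\mathbb EZ_m/T\ge2$, and
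$$\mathbb EZ_m\ge\frac T{25q_1}\ge\frac{\mu T}{25q}.\qquad∎$$

*Proof of Theorem 9(2).* Choose $v=\mu$, $w=q$ and $\delta=q^{-1/2}$. For large $q$, we have $\delta\le1/4$ and (10) holds. Since $q\le T$,
$$(1-1/T)h=1+\log q-o(1).$$

In the last period, $X'_m(t)\le X_{a_S,m}(t)+\mathbf 1\{\pi_m(t)\ne a_S\}+|\sigma_m(t)|$. The sum of $X_{a_S,m}(t)$ over that period has mean $\mu n$ and standard deviation at most $\sqrt n$. Therefore
$$n\,\mathbb E\max\{y,\mu\}\le\mu n+\rho+\sqrt n+\mathbb EZ_m+C_m.$$
Using $\log(1+x)\le x$, the subtracted term in (11) is at most
$$\log q+\log\frac B{B_-}+\frac{\rho+\sqrt n+\mathbb EZ_m+C_m}{\mu T}=\log q+\frac{\mathbb EZ_m}{\mu T}+o(1).$$
Hence $(q+1/\mu)\,\mathbb EZ_m/T\ge1-o(1)$. The claim follows because $q\to\infty$. ∎

### D. Optimal Rates: Corollaries 10 and 11

*Proof of Corollary 10.* We have $B_+=O(B)$, $T_1=O(B)$ and $T/q=(S+1)q^SB/\mu\ge B$. The rate $\Theta(T/q)$ then follows from Theorem 5, Theorem 9(1) and (2). The threshold follows from
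$$\log q=\frac{\log(T/B)}{S+1}+O(1).$$
Under the further assumptions, $B_+/B\to1$ and $q^S\to\infty$, so $T_1=o(T/q)$. Theorems 5 and 9(2) then match in the leading constant. ∎

*Proof of Corollary 11.* Suppose $\sum_je_j\le1-\alpha$. Run TEM with $d_j=\mu T^{-(e_{j+1}+\dots+e_J)}$. Then $T_1+B_+/d_0=O(T^{1-e_0})$ and $n_jd_j/d_{j+1}\le T^{1-e_{j+1}}$. The exponents are nonincreasing, so (3) is $O(T^{1-e_S})$.

Conversely, suppose a server has these guarantees. Let every client use the steady rule, and consider $J+1$ periods whose lengths differ by at most one. Until period $j$ ends, the process has the same law as under the schedule that omits all later changes. The guarantee for $j$ changes, together with (2), therefore gives $\lambda_j=O(T^{-e_j})$.

All these rates tend to zero. Theorem 8 then gives $T^{-\sum_je_j}=\Omega(T^{\alpha-1})$, so $\sum_je_j\le1-\alpha$. ∎
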